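\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\g}{\mathfrak{g}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\CR}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{A converse to the equivariant van Trees inequality for orbits of compact connected groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a compact connected Lie group act orthogonally on a Euclidean space, and suppose that a point of a known orbit is observed in Gaussian noise. We prove that the minimax squared error for estimating this point lies between $\Phi$ and $Ck\Phi$. Here $\Phi$ is an explicit van Trees-type bound, $C$ is an absolute constant, and $k$ is a degree, which for classical groups acting on tensors is at most the order of the tensors. Maximum likelihood attains the upper bound, and the factor $k$ cannot be improved. The same two-sided bound holds for twice differentiable invariant density models under the Hellinger loss. As applications, we determine the minimax rate for the edge variables in rotation synchronization on every connected weighted graph, and for tensors of fixed order with an arbitrary known core. We also compute the metric entropy and the Gaussian width of every orbit, up to factors depending only on $k$.
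\end{abstract}

\tableofcontents

\section{Introduction}
\subsection{Motivation}
In many estimation problems an object $\theta$ is moved by an unknown element $g$ of a compact group $G$, and $g\theta$ has to be recovered from noisy data. Examples are a covariance matrix with given spectrum, a tensor with given core, and the relative rotations along the edges of a graph. The minimax risk over the orbit $G\theta$ matters even when $\theta$ is unknown, because it is a lower bound for the risk at $\theta$ of every equivariant procedure (see, e.g., \cite{Eaton,LZA}).

There are two main tools for studying this risk. The first is metric entropy, which governs minimax rates by the work of Le Cam \cite{LeCam}, Birg\'e \cite{B83,B06} and Yang and Barron \cite{YB}. The difficulty is to compute it. Szarek \cite{Szarek} and Pajor \cite{Pajor} did so for Grassmann manifolds and related homogeneous spaces, and their estimates underlie the rates for spiked covariance models in Cai, Ma and Wu \cite{CMW} and Vu and Lei \cite{VL}. A general orbit, however, has many different length scales, and it may return close to itself many times.

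The second tool is the Fisher information. Wahl \cite{W1,W2} proved van Trees inequalities for equivariant models and used them to obtain nonasymptotic lower bounds in principal component analysis for arbitrary eigenvalues. Such bounds only require linear algebra at one point of the model. Their sharpness was verified for particular eigenvalue sequences by comparison with matrix perturbation bounds, which have no counterpart in most other invariant models.

This raises the question whether the Fisher information gives the right answer in general. It only describes the model infinitesimally, and in high dimensions it is not clear why it should control the global geometry. We show that it does, for every compact connected group, when the parameter of interest is the point $g\theta$ itself. The only loss is a factor proportional to the degree of the model. In particular, for models of bounded degree the two tools are equivalent, uniformly in the dimension, the signal and the noise level.

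\subsection{Main minimax bound}\label{sec_main}
Let $G$ be a compact connected Lie group with identity $1$, Lie algebra $\g$ and Haar probability measure $dg$, acting orthogonally on a Euclidean space $\V$. For $\xi\in\g$ and $v\in\V$ we write $\xi v=(d/dt)e^{t\xi}v|_{t=0}$. Fix $\theta\in\V$ and $\sigma>0$, and consider the model
\begin{equation}\label{eq_model}
X=g\theta+\sigma W,\qquad g\in G,
\end{equation}
with $W$ standard Gaussian in $\V$. We study the minimax risk
\[
R^*_\sigma(\theta)=\inf_{\hat\theta}\sup_{g\in G}\E_g\|\hat\theta-g\theta\|^2,
\]
where $\hat\theta$ ranges over the $\V$-valued estimators.

The Fisher information form of \eqref{eq_model} is $\xi\mapsto\|\xi\theta\|^2/\sigma^2$. Choose $\xi_1,\dots,\xi_m\in\g$ such that $\xi_1\theta,\dots,\xi_m\theta$ is an orthonormal basis of the tangent space $\g\theta$, and set
\[
\V_0=\{v\in\V:\xi v=0\text{ whenever }\xi\theta=0\},\qquad
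\CR(v)=\sum_{i=1}^m\|\xi_iv\|^2\quad(v\in\V_0).
\]
Then $\sigma^2\CR(v)$ is the Cram\'er-Rao bound for unbiased estimation of $gv$. The best trade-off between bias and variance that this bound permits is
\begin{equation}\label{eq_Phi}
\Phi_\sigma(\theta)=\inf_{v\in\V_0}\big\{\|\theta-v\|^2+\sigma^2\CR(v)\big\}.
\end{equation}
If $\Delta$ is the symmetric operator on $\V_0$ with $\CR(v)=\langle v,\Delta v\rangle$, then
\begin{equation}\label{eq_resolvent}
\Phi_\sigma(\theta)=\big\langle\theta,\sigma^2\Delta(I+\sigma^2\Delta)^{-1}\theta\big\rangle,
\end{equation}
so $\Phi_\sigma(\theta)$ can be computed by solving linear equations. It is an optimized van Trees bound for the uniform prior (see Remark \ref{rem_vT}).

\begin{definition}\label{def_degree}
A \emph{gauge} is a norm $|\cdot|$ on $\g$ that is invariant under the adjoint action, satisfies $|[\xi,\eta]|\le2|\xi||\eta|$, and is such that every $g\in G$ equals $e^\xi$ for some $\xi$ with $|\xi|\le2\pi$. For $k\ge1$, we say that $\theta$ has \emph{degree at most $k$} if, for some gauge,
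\begin{equation}\label{eq_degree}
\|\xi(\xi\theta)\|\le k\,|\xi|\,\|\xi\theta\|\qquad\forall\xi\in\g.
\end{equation}
\end{definition}

Every $G$ has a gauge (Lemma \ref{lem_gauge}), so every $\theta$ has finite degree. The operator norm is a gauge for $SO(p)$, $U(p)$, $SU(p)$ and all finite products of these groups. If such a group acts on a direct sum of spaces of tensors of order at most $k$, then $\|\xi v\|\le k|\xi|\|v\|$ for all $v$, and every $\theta$ has degree at most $k$.

\begin{thm}\label{thm_main}
There is an absolute constant $C$ such that the following holds. Let $G$ be a compact connected Lie group acting orthogonally on $\V$, let $\theta\in\V$ have degree at most $k$, and let $\hat\theta_{\mathrm{ML}}$ be a point of $G\theta$ nearest to $X$. Then, for every $\sigma>0$,
\[
\Phi_\sigma(\theta)\le R^*_\sigma(\theta)\le\sup_{g\in G}\E_g\|\hat\theta_{\mathrm{ML}}-g\theta\|^2\le Ck\,\Phi_\sigma(\theta).
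\]
\end{thm}

The first inequality is elementary, and the content of the theorem is the last one. It requires no gap condition and no lower bound on the signal-to-noise ratio. That maximum likelihood attains it relies on the homogeneity of the orbit. On general parameter sets, even convex ones, least squares can be far from minimax \cite{Chatterjee}.

\subsection{Examples and discussion}\label{sec_examples}
We write $x\asymp y$ if $x$ and $y$ agree up to absolute constant factors. In the following corollaries all noise entries are independent standard Gaussians and the loss is the total squared error for the mean of the observations. The proofs are in Appendix \ref{sec_appendix}.

\begin{corollary}[Synchronization]\label{cor_sync}
Consider a finite connected graph with weights $w_{ij}>0$ on its edges, and let $r_{ij}$ be the effective resistance between $i$ and $j$ for the conductances $w_{ij}$. Let $p\ge2$, and suppose that for each edge $ij$ we observe
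\[
X_{ij}=\sqrt{w_{ij}}\,U_iU_j^T+\sigma W_{ij},
\]
where the $U_i\in SO(p)$ are unknown. Then
\[
R^*_\sigma\asymp p\sum_{ij}w_{ij}\min(1,\sigma^2p\,r_{ij}).
\]
\end{corollary}

Cram\'er-Rao bounds in terms of the graph Laplacian were derived by Boumal, Singer, Absil and Blondel \cite{BSAB}. Gao and Zhang \cite{GZ} found the exact asymptotic minimax risk for the vertex variables on Erd\H{o}s-R\'enyi graphs. Corollary \ref{cor_sync} concerns the edge variables and gives no sharp constant, but it covers all connected graphs, weights, dimensions and noise levels. If $\sqrt{w_{ij}}\,U_iU_j^T$ is replaced by $U_iA_{ij}U_j^T$ with arbitrary known matrices $A_{ij}$, the degree is still at most $2$, and \eqref{eq_resolvent} still gives the minimax risk up to an absolute constant.

\begin{corollary}[Tensor denoising]\label{cor_tensor}
Let $G=SO(p_1)\times\dots\times SO(p_k)$, $p_l\ge2$, act on $\R^{p_1}\otimes\dots\otimes\R^{p_k}$. Let $s_{l1},\dots,s_{lp_l}$ be the singular values of the $l$-th unfolding of a tensor $\theta$, padded with zeros if necessary. Then, with an absolute constant $C$,
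\[
\frac{Q}{8k}\le R^*_\sigma(\theta)\le CkQ,\qquad Q=\sum_{l=1}^k\sum_{i=1}^{p_l}\min(s_{li}^2,\sigma^2p_l).
\]
\end{corollary}

The rates of Zhang and Xia \cite{ZX} are worst-case rates over classes defined by the ranks and the smallest nonzero singular value. Corollary \ref{cor_tensor} gives the cost of the unknown orientation for each individual tensor, including ill-conditioned tensors of full rank.

\begin{corollary}[Joint diagonalization]\label{cor_joint}
Suppose that we observe $X_l=U\Lambda_lU^T+\sigma W_l$, $l=1,\dots,q$, with known diagonal matrices $\Lambda_l$ and unknown $U\in SO(p)$. Let $\lambda_i\in\R^q$ be the vector of $i$-th diagonal entries. Then
\[
R^*_\sigma\asymp\Phi_\sigma\asymp\min_{z\in\R^q}\sum_{i=1}^p\min(\|\lambda_i-z\|^2,\sigma^2p).
\]
\end{corollary}

For $q=1$ this is the matrix denoising model of \cite{W1}, with the whole matrix as the parameter.

Theorem \ref{thm_main} has three restrictions, and none of them can be dropped.

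Firstly, the linear dependence on $k$ is optimal. For an integer $k\ge1$, let $U\in SO(2)$ act on $\R^2\oplus\R^2$ by $U\oplus U^k$, and take $\theta=(e_1,k^{-1/2}e_1)$ and $\sigma=1$. The degree is at most $k$, and $v=(e_1,0)$ gives $\Phi_1(\theta)\le1/k+1/(1+k)$. The orbit points belonging to $U=\pm I_2$ are at a distance between $2$ and $2\sqrt2$. By the two-point bound, $R^*_1(\theta)$ is therefore at least an absolute constant.

Secondly, some connectedness is needed, since $\Phi_\sigma$ vanishes for finite groups.

Thirdly, the theorem concerns $g\theta$ and does not extend to all derived parameters. If $SO(2)$ acts on $\R^2$ by $U^2$ and $\theta=e_1$, then the Cram\'er-Rao bound for $Ue_1$ is $\sigma^2/4$. Yet the minimax risk for $Ue_1$ equals $1$, because $U$ and $-U$ cannot be distinguished. In particular, our results do not settle the sharpness of the bounds in \cite{W1,W2} for an individual eigenprojection of a general spectrum.

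We also make no claim about computing $\hat\theta_{\mathrm{ML}}$, and we have not optimized the constant $C$.

\subsection{General models and the geometry of orbits}\label{sec_general}
We now leave the Gaussian shift model. Let $\V$ be a separable Hilbert space with a continuous orthogonal action of $G$. A vector $v$ is called \emph{differentiable} if $\xi\mapsto e^\xi v$ is differentiable at $0$, and \emph{twice differentiable} if in addition every $\xi v$ is differentiable. For twice differentiable $\theta$ we keep \eqref{eq_Phi} and Definition \ref{def_degree}, with $\V_0$ restricted to differentiable vectors. The degree is again finite, since $\g\theta$ is finite-dimensional.

Let $(\mathbb P_g)_{g\in G}$ be an equivariant model. This means that $G$ acts measurably on the sample space, and that $gX$ has law $\mathbb P_{gh}$ if $X$ has law $\mathbb P_h$.

\begin{assumption}\label{ass_fisher}
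The model is differentiable in quadratic mean at $1$, and its score satisfies $\E_1\dot\ell(\xi)^2\le\|\xi\theta\|^2/\sigma^2$ for all $\xi\in\g$.
\end{assumption}

\begin{assumption}\label{ass_test}
There is $a\in(0,1]$ such that for any two distinct points $x,x'\in G\theta$ there is a test choosing one of them, with the following property. Under every $\mathbb P_g$ with $\|g\theta-x\|\le\|x-x'\|/4$, it chooses $x'$ with probability at most $\exp(-a\|x-x'\|^2/\sigma^2)$, and the same holds with $x$ and $x'$ exchanged.
\end{assumption}

\begin{thm}\label{thm_general}
Let $G$ be a compact connected Lie group and let $\theta$ be twice differentiable of degree at most $k$. If an equivariant model satisfies Assumptions \ref{ass_fisher} and \ref{ass_test}, then, with an absolute constant $C$,
\[
\Phi_\sigma(\theta)\le\inf_{\hat\theta}\sup_{g\in G}\E_g\|\hat\theta-g\theta\|^2\le\frac{Ck}{a}\,\Phi_\sigma(\theta).
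\]
Both assumptions hold in the following cases.
\begin{itemize}
\item[(i)] We observe $n$ independent samples from the density $f(g^{-1}\cdot)$ with respect to a $G$-invariant $\sigma$-finite measure $\mu$, and $\theta=\sqrt f$ is twice differentiable in $\V=L^2(\mu)$. Here $\sigma^2=1/(4n)$ and $a=1/32$.
\item[(ii)] $G$ acts orthogonally on $\R^p$, and we observe $n$ independent samples from $\mathcal N(0,g\Sigma g^T)$, where the eigenvalues of $\theta=\Sigma$ lie in $[1/\kappa,1]$ and $\V$ carries the Hilbert-Schmidt norm. Here $\sigma^2=2/(n\kappa^2)$ and $a=c/\kappa^2$ with an absolute constant $c>0$.
\end{itemize}
\end{thm}

The loss in (i) is the squared Hellinger distance. There the degree does not depend on $n$, although for a given family of densities it may grow with the dimension. Part (ii) and Corollary \ref{cor_joint} give the rate in the common principal components model \cite{Flury} with known eigenvalues, equal sample sizes and bounded $\kappa$.

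Next, we return to finite-dimensional $\V$ and express the size of an orbit through the Fisher information. Let $N(\eps)$ be the least number of balls of radius $\eps$ with centres in $G\theta$ that cover $G\theta$, and let
\[
D(t)=\min\{\CR(v):v\in\V_0,\ \|\theta-v\|\le t\}.
\]
This non-increasing function acts as a dimension at scale $t$, with $D(0)=\dim G\theta$.

\begin{thm}\label{thm_geometry}
In the setting of Theorem \ref{thm_main}, we have, with an absolute constant $C$ and for all $\eps>0$,
\begin{gather}
\int_\eps^\infty\frac{D(t)}{t}\,dt\le\log N(\eps)\le Ck\int_{\eps/(C\sqrt k)}^\infty\frac{D(t)}{t}\,dt,\label{eq_entropy}\\
\frac\pi4\langle\theta,\Delta^{1/2}\theta\rangle\le\E\max_{g\in G}\langle W,g\theta\rangle\le Ck\langle\theta,\Delta^{1/2}\theta\rangle.\label{eq_width}
\end{gather}
\end{thm}

Inequality \eqref{eq_entropy} is a counterpart of the estimates in \cite{Szarek,Pajor} for arbitrary orbits. By Fernique's theorem \cite{Fernique}, the width in \eqref{eq_width} is equivalent to an entropy integral. For bounded degree, \eqref{eq_width} evaluates this integral.

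Finally, suppose that the orbit is unknown too. Let $\Theta\subseteq\V$ be compact, $G$-invariant and star-shaped about $0$. Call $\min_g\|gx-y\|$ the orbit distance of $x$ and $y$. Let $M(\eps)$ be the largest number of points of $\Theta$ that have pairwise orbit distances above $\eps/4$ and lie within orbit distance $\eps$ of a common point of $\Theta$. With $\sup\emptyset=0$, put
\[
\eps_*=\sup\{\eps>0:\eps^2\le\sigma^2\log M(\eps)\},\qquad\bar\Phi=\sup_{\theta\in\Theta}\Phi_\sigma(\theta).
\]

\begin{corollary}\label{cor_unknown}
Let $\Theta$ be as above, and suppose that all its points have degree at most $k$. In the model $X=y+\sigma W$, $y\in\Theta$, we have, with absolute constants $c,C>0$,
\[
c(\bar\Phi+\eps_*^2)\le\inf_{\hat y}\sup_{y\in\Theta}\E_y\|\hat y-y\|^2\le C(k\bar\Phi+\eps_*^2).
\]
\end{corollary}

Thus an entropy computation is needed only for the quotient $\Theta/G$.

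\subsection*{Outline}
Section \ref{sec_prelim} collects facts on compact groups and doubling sets. In Section \ref{sec_information} we prove the lower bound. We also show that a good vector $v$ in \eqref{eq_Phi} yields subspaces of $\g$ of small codimension along which $\theta$ moves slowly. The main step, in Section \ref{sec_cover}, is to turn these subspaces into a covering of the whole group. They need not be subalgebras, and covering $G$ by small balls would cost entropy of order $\dim G$, which can be far too much. We instead use the conjugation invariance of the balls to move all slow factors to the right end of a product, where they act directly on $v$. Section \ref{sec_upper} deduces the upper bounds. Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

\section{Preliminaries}\label{sec_prelim}
\subsection{Compact groups}

\begin{lemma}\label{lem_gauge}
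Every compact connected Lie group has a gauge.
\end{lemma}
\begin{proof}
We may assume that $G$ is nontrivial. Fix an invariant Euclidean norm $\|\cdot\|_2$ on $\g$ for which $G$ has diameter $1$, and put $|\xi|=\max(\|\operatorname{ad}\xi\|_{\mathrm{op}},\|\xi\|_2)$. This norm is invariant, and the bracket inequality follows from $\operatorname{ad}[\xi,\eta]=[\operatorname{ad}\xi,\operatorname{ad}\eta]$. Each $g$ is the endpoint of a shortest geodesic $e^{t\xi}$, $t\in[0,1]$, with $\|\xi\|_2\le1$. Such a geodesic has no conjugate point before time $1$. Hence $t\operatorname{ad}\xi$ has no eigenvalue in $2\pi i\mathbb Z\setminus\{0\}$ for $t<1$. As $\operatorname{ad}\xi$ is skew-symmetric, $\|\operatorname{ad}\xi\|_{\mathrm{op}}\le2\pi$.
\end{proof}

From now on we fix a gauge for which \eqref{eq_degree} holds, and we write
\[
B_r=\{e^\xi:|\xi|\le r\}.
\]
These sets are symmetric and invariant under conjugation. Hence
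\begin{equation}\label{eq_commute}
B_rA=AB_r\qquad\forall A\subseteq G.
\end{equation}

We use the Baker-Campbell-Hausdorff formula in the following form \cite[Chapter II, \S7]{Bourbaki}. There are absolute constants $C_0\ge1$ and $r_0\in(0,1/C_0]$ such that, for $|\xi|,|\eta|\le r_0$,
\begin{equation}\label{eq_BCH}
e^\xi e^\eta=e^\omega\quad\text{for some }\omega\text{ with}\quad|\omega-\xi-\eta|\le C_0|\xi||\eta|.
\end{equation}
The constants do not depend on $G$. Indeed, by the bracket inequality, the Hausdorff series is majorized termwise by the power series of $-\frac12\log(2-e^{2|\xi|+2|\eta|})$, and all its nonlinear terms contain both variables. The identity $e^\xi e^\eta=e^\omega$ holds near the origin and extends to the stated range by analyticity.

\begin{lemma}\label{lem_BCH}
\begin{itemize}
\item[(i)] If $2jr\le r_0$, then $B_r^j\subseteq B_{2jr}$.
\item[(ii)] If $|\zeta|,|\xi|\le r$ and $|\eta|\le3r\le r_0$, then $e^{-\zeta}e^\xi e^{-\eta}=e^\omega$ for some $\omega$ with $|\omega-(\xi-\zeta-\eta)|\le10C_0r^2$.
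\end{itemize}
\end{lemma}
\begin{proof}
Since $C_0r_0\le1$, we have $|\omega|\le|\xi|+2|\eta|$ in \eqref{eq_BCH}, and (i) follows by induction. For (ii), apply \eqref{eq_BCH} twice. The first product has error at most $C_0r^2$ and a logarithm of norm at most $3r$. The second has error at most $9C_0r^2$.
\end{proof}

For differentiable $v,v'\in\V$, the curve $e^{t\xi}v$ has derivative $e^{t\xi}\xi v$, and $\langle\xi v,v'\rangle=-\langle v,\xi v'\rangle$. Taylor's formula and \eqref{eq_degree} give
\begin{equation}\label{eq_taylor}
\|e^\xi v-v\|\le\|\xi v\|,\qquad\|e^\xi\theta-\theta-\xi\theta\|\le\frac k2|\xi|\,\|\xi\theta\|.
\end{equation}

\subsection{Doubling sets}
All balls are closed. We call a compact set $\Theta\subseteq\V$ \emph{$(\eps_0,d)$-doubling} if, for every positive $\eps\ge\eps_0$ and every $x\in\Theta$, the set $\{y\in\Theta:\|y-x\|\le\eps\}$ can be covered by at most $e^d$ balls of radius $\eps/2$ with centres in $\Theta$. This is a version of Le Cam's metric dimension.

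\begin{lemma}\label{lem_peeling}
Let $\Theta$ be $(\eps_0,d)$-doubling.
\begin{itemize}
\item[(i)] If $d<\log2$, then $\Theta$ has diameter at most $2\eps_0$.
\item[(ii)] If $d\ge\log2$, let $a>0$ and $\eps^2=\eps_0^2+\sigma^2d/a$, and let $\Theta_\eps$ be a maximal subset of $\Theta$ with pairwise distances above $\eps$. Then, for all $y\in\Theta$,
\[
\sum_{x\in\Theta_\eps:\,\|x-y\|>8\eps}\|x-y\|^2e^{-a\|x-y\|^2/\sigma^2}\le\eps^2.
\]
\end{itemize}
\end{lemma}
\begin{proof}
In (i), each covering consists of one ball. Starting from a ball that contains $\Theta$, we can therefore halve the radius as long as it is at least $\eps_0$.

In (ii), the points of $\Theta$ within distance $2^{j+1}\eps$ of $y$ are covered by at most $e^{(j+2)d}$ balls of radius $\eps/2$. Each of these contains at most one point of $\Theta_\eps$. The terms with $2^j\eps<\|x-y\|\le2^{j+1}\eps$ thus contribute at most
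\[
4^{j+1}\eps^2e^{(j+2-4^j)d}\le2^{3j+4-4^j}\eps^2,
\]
and it remains to sum over $j\ge3$.
\end{proof}

\section{Information inequalities under group action}\label{sec_information}
\subsection{The lower bound}
Optimizing the Cram\'er-Rao inequality over the bias is an old idea \cite{YW}. In an equivariant model the bias is described by a single vector, and the argument becomes very short. The reduction to equivariant estimators is the one used in \cite{W1,W2}.

\begin{proposition}\label{prop_lower}
In an equivariant model satisfying Assumption \ref{ass_fisher}, every estimator $\tilde\theta$ satisfies
\[
\int_G\E_g\|\tilde\theta-g\theta\|^2\,dg\ge\Phi_\sigma(\theta).
\]
\end{proposition}
\begin{proof}
Projecting onto the ball of radius $\|\theta\|$ about $0$, we may assume that $\tilde\theta$ is bounded. The estimator $\hat\theta(x)=\int g^{-1}\tilde\theta(gx)\,dg$ satisfies $\hat\theta(gx)=g\hat\theta(x)$. By Jensen's inequality, $\E_1\|\hat\theta-\theta\|^2$ is at most the integrated risk of $\tilde\theta$.

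Put $v=\E_1\hat\theta$, so that $\E_g\hat\theta=gv$. Differentiability in quadratic mean implies differentiability in total variation. Hence $v$ is differentiable and
\[
\xi v=\E_1\big[\dot\ell(\xi)(\hat\theta-v)\big].
\]
If $\xi\theta=0$, then $\dot\ell(\xi)=0$, and so $v\in\V_0$. By Assumption \ref{ass_fisher}, the covariance matrix of $\sigma\dot\ell(\xi_1),\dots,\sigma\dot\ell(\xi_m)$ is bounded by the identity. Bessel's inequality, applied to each coordinate of $\hat\theta-v$, gives $\sigma^2\CR(v)\le\E_1\|\hat\theta-v\|^2$. We conclude that
\[
\E_1\|\hat\theta-\theta\|^2=\|\theta-v\|^2+\E_1\|\hat\theta-v\|^2\ge\Phi_\sigma(\theta).\qedhere
\]
\end{proof}

\begin{remark}\label{rem_vT}
For differentiable $y_1,\dots,y_m$ and $v\in\V_0$ we have
$\sum_i\langle y_i,\xi_i\theta\rangle=\sum_i\langle y_i,\xi_iv\rangle-\langle\sum_i\xi_iy_i,\theta-v\rangle$.
The Cauchy-Schwarz inequality gives
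\[
\Phi_\sigma(\theta)\ge\frac{\big(\sum_i\langle y_i,\xi_i\theta\rangle\big)^2}{\sigma^{-2}\sum_i\|y_i\|^2+\|\sum_i\xi_iy_i\|^2}.
\]
The right-hand side has the form of the van Trees bound for the uniform prior in \cite[Proposition 1]{W2}. Resolvent formulas like \eqref{eq_resolvent} for optimized van Trees bounds appear in Tsang \cite{Tsang}.
\end{remark}

The next bound has the same shape as those in \cite{W1} and is convenient in examples. For $v\in\V_0$, let $A_v:\g\theta\to\V$ be the linear map $\xi\theta\mapsto\xi v$. Then $\CR(v)$ is the squared Hilbert-Schmidt norm of $A_v$.

\begin{lemma}\label{lem_simple}
Let $\V$ be finite-dimensional, and let $(\eta_i)$ be a finite family in $\g$ such that the vectors $\eta_i\theta$ are pairwise orthogonal. If $L>0$ and $\sum_i\|\eta_iy\|^2\le L\|y\|^2$ for all $y\in\V$, then
\[
\Phi_\sigma(\theta)\ge\frac12\sum_i\min\Big(\sigma^2,\frac{\|\eta_i\theta\|^2}{L}\Big).
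\]
\end{lemma}
\begin{proof}
Discard the indices with $\eta_i\theta=0$ and put $c_i=\min(\sigma^2/\|\eta_i\theta\|^2,1/L)$. For $v\in\V_0$,
\[
\frac12\sum_ic_i\|\eta_i\theta\|^2\le\sum_ic_i\|\eta_iv\|^2+\sum_ic_i\|\eta_i(\theta-v)\|^2\le\sigma^2\CR(v)+\|\theta-v\|^2.\qedhere
\]
\end{proof}

\subsection{Directions of small information}
We now read \eqref{eq_Phi} in the opposite direction, and ask what a small value says about the action.

\begin{lemma}\label{lem_subspace}
Let $v\in\V_0$, $\tau=\|\theta-v\|$ and $\gamma\in(0,1/2]$. There is a subspace $E\subseteq\g$ of codimension at most $\CR(v)/\gamma^2$ such that
\[
\|\xi\theta\|\le2k\tau|\xi|\quad\text{and}\quad\|\xi v\|\le2\gamma k\tau|\xi|\qquad\forall\xi\in E.
\]
\end{lemma}
\begin{proof}
At most $\CR(v)/\gamma^2$ singular values of $A_v$ exceed $\gamma$. Let $E$ consist of those $\xi$ for which $\xi\theta$ is orthogonal to the corresponding right singular vectors. For $\xi\in E$ we have $\|\xi v\|\le\gamma\|\xi\theta\|$. By \eqref{eq_degree},
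\[
\|\xi\theta\|^2=\langle\xi\theta,\xi v\rangle-\langle\xi(\xi\theta),\theta-v\rangle\le\frac12\|\xi\theta\|^2+k\tau|\xi|\,\|\xi\theta\|.
\]
This gives the first inequality, and the second follows from it.
\end{proof}

\section{Covering groups and orbits}\label{sec_cover}
\subsection{From the Lie algebra to the group}
We start with a standard volumetric fact, of the kind that links entropy numbers to Gelfand numbers (cf.\ \cite{Carl}).

\begin{lemma}\label{lem_volume}
Let $K\subseteq\g$ be compact, convex and symmetric, let $E\subseteq\g$ be a subspace of codimension $d$, and let $\delta\in(0,1]$. There is a set $Z\subseteq K$ with $\#Z\le(3/\delta)^d$ such that
\[
K\subseteq Z+\delta K+(E\cap3K).
\]
\end{lemma}
\begin{proof}
Let $\bar K$ be the image of $K$ in the $d$-dimensional space $\g/E$. It is covered by at most $(1+2/\delta)^d$ translates of $\delta\bar K$ with centres in $\bar K$. Let $Z$ contain one preimage in $K$ of each centre. For $\xi\in K$ there are $\zeta\in Z$ and $\xi'\in K$ with $\xi-\zeta-\delta\xi'\in E$, and this element lies in $3K$.
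\end{proof}

Fix a differentiable vector $v$, and consider its approximate stabilizers
\[
S_t=\{g\in G:\|gv-v\|\le t\}.
\]
By the triangle inequality, $S_tS_u\subseteq S_{t+u}$.

\begin{lemma}\label{lem_step}
Let $E\subseteq\g$ be a subspace of codimension $d$ with $\|\eta v\|\le\beta|\eta|$ for all $\eta\in E$. Let $\delta\in(0,1]$ and $0<r\le\delta r_0/20$. Then there is a set $N\subseteq G$ with $\#N\le(6/\delta)^d$ such that
\begin{equation}\label{eq_step}
B_r^j\subseteq N^jB_{\delta r}^jS_{3\beta rj}\qquad\forall j\ge1.
\end{equation}
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem_volume} to $K=\{\xi:|\xi|\le r\}$ with $\delta/2$ in place of $\delta$, and let $N=\{e^\zeta:\zeta\in Z\}$. For $\xi\in K$ we obtain $\zeta\in Z$ and $\eta\in E$ with $|\eta|\le3r$ and $|\xi-\zeta-\eta|\le\delta r/2$. Since $10C_0r^2\le\delta r/2$, Lemma \ref{lem_BCH}(ii) shows that $e^{-\zeta}e^\xi e^{-\eta}\in B_{\delta r}$. Moreover, $e^\eta\in S_{3\beta r}$ by \eqref{eq_taylor}. This proves the case $j=1$.

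Suppose that \eqref{eq_step} holds for $j$, and write $t=3\beta r$. By \eqref{eq_commute}, we can move a new factor $B_r$ next to $S_{jt}$ before decomposing it:
\[
B_r^{j+1}\subseteq B_rN^jB_{\delta r}^jS_{jt}=N^jB_{\delta r}^jB_rS_{jt}\subseteq N^jB_{\delta r}^jNB_{\delta r}S_tS_{jt}.
\]
Using \eqref{eq_commute} once more, the last set is contained in $N^{j+1}B_{\delta r}^{j+1}S_{(j+1)t}$.
\end{proof}

Put $\rho_0=r_0/200$. We first cover the whole group at the scale $\rho_0$, and then refine the covering, allowing a different subspace at each scale.

\begin{proposition}\label{prop_group}
Let $E_0,\dots,E_J\subseteq\g$ be subspaces of codimensions $d_0,\dots,d_J$, with $\|\eta v\|\le\beta_j|\eta|$ for all $\eta\in E_j$. Then there is a finite set $N\subseteq G$ such that
\[
G=NB_{2^{-J}\rho_0}S_t,\qquad t=20\sum_{j=0}^J2^{-j}\beta_j,\qquad\log\#N\le C\sum_{j=0}^Jd_j.
\]
\end{proposition}
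\begin{proof}
Let $\delta=\rho_0/(4\pi)$, and let $l$ be the least positive integer such that $r=2\pi/l\le\delta r_0/20$. Both $\delta$ and $l$ are absolute constants. By the definition of a gauge, $G=B_r^l$. Since $2l\delta r=\rho_0$, Lemma \ref{lem_step} for $E_0$ and Lemma \ref{lem_BCH}(i) give
\[
G=N'B_{\rho_0}S_{6\pi\beta_0}\quad\text{with}\quad\#N'\le(6/\delta)^{ld_0}.
\]
For $0\le j<J$, apply Lemma \ref{lem_step} to $E_j$ with the radius $2^{-j}\rho_0$ and with $1/2$ in place of $\delta$. As $3\rho_0\le1$, we get
\[
B_{2^{-j}\rho_0}\subseteq N_jB_{2^{-j-1}\rho_0}S_{2^{-j}\beta_j}\quad\text{with}\quad\#N_j\le12^{d_j}.
\]
Substituting these inclusions one after the other proves the claim with $N=N'N_0\cdots N_{J-1}$, because $6\pi+1<20$.
\end{proof}

\subsection{The local entropy of an orbit}
At the scale $1/k$ the orbit map is nearly linear, and Lemma \ref{lem_volume} can be applied to it directly.

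\begin{lemma}\label{lem_orbit}
In the setting of Proposition \ref{prop_group}, suppose that $2^J\ge k$ and that $\|\eta\theta\|\le2\beta_J|\eta|$ for all $\eta\in E_J$. Put
\[
b=\|\theta-v\|+\sum_{j=0}^J2^{-j}\beta_j.
\]
Then $G\theta$ is $(200b,\,C\sum_jd_j)$-doubling.
\end{lemma}
\begin{proof}
Let $N$ and $t$ be as in Proposition \ref{prop_group}, and put $\rho=2^{-J}\rho_0\le1/(200k)$. For $s\in S_t$ we have $\|s\theta-\theta\|\le t+2\|\theta-v\|\le20b$.

Let $\eps\ge200b$ be positive, and let $A$ be the intersection of $G\theta$ with a ball of radius $\eps$. Every point of $A$ can be written as $uhs\theta$ with $u\in N$, $h\in B_\rho$ and $s\in S_t$, and then it lies within $20b$ of $uh\theta$. For fixed $u\in N$, let $A_u$ be the set of points $uh\theta$ obtained in this way. Its diameter is at most $2\eps+40b\le3\eps$.

Suppose that $A_u$ contains a point $uh_0\theta$ with $h_0\in B_\rho$. By Lemma \ref{lem_BCH}(i), every point of $A_u$ has the form $uh_0e^\xi\theta$ with $|\xi|\le4\rho$, and $\|e^\xi\theta-\theta\|\le3\eps$. By \eqref{eq_taylor},
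\[
\|e^\xi\theta-\theta-\xi\theta\|\le\|\xi\theta\|/100.
\]
It follows that $\|\xi\theta\|\le4\eps$, and hence that $uh_0e^\xi\theta$ lies within $\eps/25$ of $uh_0(\theta+\xi\theta)$.

Apply Lemma \ref{lem_volume} to
\[
K=\{\xi:|\xi|\le4\rho,\ \|\xi\theta\|\le4\eps\}
\]
with the subspace $E_J$ and $\delta=1/100$. For $\eta\in E_J\cap3K$ we have $\|\eta\theta\|\le24\rho\beta_J\le b$. So $\{\xi\theta:\xi\in K\}$ is covered by at most $300^{d_J}$ balls of radius $\eps/25+b$.

Taking the union over $u\in N$, we see that $A$ is covered by at most $300^{d_J}\#N$ balls of radius $2\eps/25+21b\le\eps/4$. Each of these balls that meets $A$ is contained in a ball of radius $\eps/2$ with centre in $A$.
\end{proof}

\begin{proposition}\label{prop_doubling}
Let $\theta$ be twice differentiable of degree at most $k$.
\begin{itemize}
\item[(i)] For every $v\in\V_0$, the orbit $G\theta$ is $(C\sqrt k\,\|\theta-v\|,\,Ck\,\CR(v))$-doubling.
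\item[(ii)] If $\|\xi\theta\|\le\beta|\xi|$ on a subspace of $\g$ of codimension $d$, then $G\theta$ is $(C\beta,\,Cd\log(2k))$-doubling.
\end{itemize}
\end{proposition}
\begin{proof}
Let $J=\lceil\log_2k\rceil$, so that $k\le2^J<2k$. For (ii), apply Lemma \ref{lem_orbit} with $v=\theta$ and with the given subspace at every scale.

For (i), put $\tau=\|\theta-v\|$. Let $E_j$ be the subspace from Lemma \ref{lem_subspace} for
\[
\gamma_j=\tfrac12\,2^{(j-J)/2},\qquad0\le j\le J,
\]
and let $\beta_j=2\gamma_jk\tau$. Since $\beta_J=k\tau$, the hypotheses of Lemma \ref{lem_orbit} hold. The claim follows from
\begin{align*}
\sum_{j=0}^Jd_j&\le4\CR(v)\sum_{j=0}^J2^{J-j}\le16k\,\CR(v),\\
\sum_{j=0}^J2^{-j}\beta_j&=k\tau2^{-J/2}\sum_{j=0}^J2^{-j/2}\le4\sqrt k\,\tau.\qedhere
\end{align*}
\end{proof}

\section{Upper bounds for the minimax risk}\label{sec_upper}
\subsection{Maximum likelihood}
Proposition \ref{prop_doubling} gives no control below the scale $\eps_0$, where the entropy can be much larger. This usually obstructs the analysis of least squares. On an orbit, the small scales make the same expected contribution near every point, so they cancel.

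\begin{proposition}\label{prop_ML}
In the model \eqref{eq_model}, if $G\theta$ is $(\eps_0,d)$-doubling, then
\[
\sup_{g\in G}\E_g\|\hat\theta_{\mathrm{ML}}-g\theta\|^2\le C(\eps_0^2+\sigma^2d).
\]
\end{proposition}
\begin{proof}
Write $\Theta=G\theta$ and let $y=g\theta$ be the true mean. By Lemma \ref{lem_peeling}(i), we may assume that $d\ge\log2$. Take $\eps$ and $\Theta_\eps$ from Lemma \ref{lem_peeling}(ii) with $a=1/32$. The estimator maximizes
\[
L(z)=\sigma\langle W,z-y\rangle-\tfrac12\|z-y\|^2
\]
over $z\in\Theta$. For $x\in\Theta$, put
\[
H(x)=\max\{\langle W,z-x\rangle:z\in\Theta,\ \|z-x\|\le\eps\}.
\]
This is an $\eps$-Lipschitz function of $W$. Its mean does not depend on $x$, because $G$ acts transitively on $\Theta$ and preserves the law of $W$.

Let $x\in\Theta_\eps$ with $t=\|x-y\|>8\eps$. On the event $\|\hat\theta_{\mathrm{ML}}-x\|\le\eps$, we have
\[
\sigma\langle W,x-y\rangle+\sigma H(x)-\tfrac12(t-\eps)^2\ge L(\hat\theta_{\mathrm{ML}})\ge\sigma H(y)-\tfrac12\eps^2,
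\]
and therefore
\[
\langle W,x-y\rangle+H(x)-H(y)\ge\frac{3t^2}{8\sigma}.
\]
The left-hand side is centred and has Lipschitz constant at most $t+2\eps\le5t/4$. By Gaussian concentration \cite[Theorem 5.6]{BLM}, the event has probability at most $\exp(-9t^2/(200\sigma^2))\le\exp(-at^2/\sigma^2)$.

Since $\hat\theta_{\mathrm{ML}}$ lies within $\eps$ of some point of $\Theta_\eps$, Lemma \ref{lem_peeling}(ii) gives
\[
\E_g\|\hat\theta_{\mathrm{ML}}-y\|^2\le81\eps^2+\sum_{x\in\Theta_\eps:\,\|x-y\|>8\eps}4\|x-y\|^2e^{-a\|x-y\|^2/\sigma^2}\le85\eps^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
The model \eqref{eq_model} is equivariant and satisfies Assumption \ref{ass_fisher}, so Proposition \ref{prop_lower} gives the lower bound. By Propositions \ref{prop_doubling}(i) and \ref{prop_ML}, the risk of $\hat\theta_{\mathrm{ML}}$ is at most $Ck(\|\theta-v\|^2+\sigma^2\CR(v))$ for every $v\in\V_0$. It remains to minimize over $v$.
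\end{proof}

Using Proposition \ref{prop_doubling}(ii) instead, we get a bound that is useful in examples. If $\|\xi\theta\|\le\beta|\xi|$ on a subspace of codimension $d$, then
\begin{equation}\label{eq_gelfand}
R^*_\sigma(\theta)\le C\big(\beta^2+\sigma^2d\log(2k)\big).
\end{equation}

\subsection{Estimators based on tests}
For general models we use Birg\'e's construction \cite{B83,B06}. We include the short argument. The tests may be randomized, since averaging over the randomization does not increase a quadratic risk.

\begin{proposition}\label{prop_tests}
Suppose that the parameter of interest ranges over an $(\eps_0,d)$-doubling set $\Theta$, and that tests as in Assumption \ref{ass_test} exist with $\Theta$ in place of $G\theta$. Then the minimax quadratic risk is at most $C(\eps_0^2+\sigma^2d/a)$.
\end{proposition}
\begin{proof}
Again we may assume that $d\ge\log2$. Take $\eps$ and $\Theta_\eps$ from Lemma \ref{lem_peeling}(ii), and perform the test for each pair of points of $\Theta_\eps$. Let $T(x)$ be the largest distance from $x$ to a point that is chosen over $x$, with $T(x)=0$ if there is none. Let $\hat\theta$ minimize $T$ over $\Theta_\eps$.

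Let $x_0\in\Theta_\eps$ lie within $\eps$ of the true parameter. If $\hat\theta\ne x_0$, one of these two points is chosen over the other. Hence $\|\hat\theta-x_0\|\le\max(T(\hat\theta),T(x_0))=T(x_0)$. A point at distance $t>8\eps$ from $x_0$ is chosen over $x_0$ with probability at most $e^{-at^2/\sigma^2}$. Lemma \ref{lem_peeling}(ii) gives $\E T(x_0)^2\le65\eps^2$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_general}]
The two inequalities follow from Propositions \ref{prop_lower}, \ref{prop_doubling}(i) and \ref{prop_tests}. It remains to verify the assumptions.

In case (i), differentiability of $\sqrt f$ is differentiability in quadratic mean, and the Fisher information of the sample is $4n\|\xi\theta\|^2$. We use the following result of Le Cam and Birg\'e \cite[Section 16.4]{LeCam}. If two convex sets of densities satisfy $\int\sqrt{f_1f_2}\,d\mu\le\varrho$ for all $f_1$ in the first and $f_2$ in the second, then some test based on $n$ observations has both maximal error probabilities at most $\varrho^n$. Let $t=\|x-x'\|$. The densities whose square roots lie within $t/4$ of $x$ form a convex set, and likewise for $x'$. For these two sets we can take $\varrho=1-t^2/8$. Then $\varrho^n\le e^{-nt^2/8}=e^{-t^2/(32\sigma^2)}$.

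In case (ii), the Fisher information is
\[
\frac n2\|\Sigma^{-1/2}(\xi\theta)\Sigma^{-1/2}\|^2\le\frac{n\kappa^2}{2}\|\xi\theta\|^2.
\]
Let the test choose whichever of $x$ and $x'$ is nearer to the sample covariance matrix $\hat\Sigma$. Put $A=x'-x$ and $t=\|A\|$. If the true covariance $y$ lies within $t/4$ of $x$, then choosing $x'$ requires $\langle\hat\Sigma-y,A\rangle\ge t^2/4$. The matrix $y^{1/2}Ay^{1/2}$ has Hilbert-Schmidt norm at most $t$ and operator norm at most $1$. Bernstein's inequality for Gaussian quadratic forms \cite[Example 2.12]{BLM} bounds the probability of this event by $e^{-cnt^2}$.
\end{proof}

\subsection{Application: entropy and width of orbits}
\begin{proof}[Proof of Theorem \ref{thm_geometry}]
By Proposition \ref{prop_doubling}(i), every ball of radius $r$ in $G\theta$ is covered by at most $\exp(CkD(r/(C\sqrt k)))$ balls of radius $r/2$. We apply this with $r=2^j\eps$, $j\ge1$. Writing $\eps'=\eps/(C\sqrt k)$ and using that $D$ is non-increasing, we get
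\[
\log N(\eps)\le Ck\sum_{j\ge1}D(2^j\eps')\le\frac{Ck}{\log2}\int_{\eps'}^\infty\frac{D(t)}{t}\,dt.
\]

For the lower bound, let $g$ be Haar distributed, and let $I(s)$ be the mutual information between $g\theta$ and $\sqrt s\,g\theta+W$. By \cite{GSV}, $2I'(s)$ is the Bayes risk for estimating $g\theta$ from this observation. By Proposition \ref{prop_lower}, it is at least $\varphi(s)=\Phi_{1/\sqrt s}(\theta)$. On the other hand, comparison with the uniform mixture over an $\eps$-net, as in \cite{YB}, gives $I(s)\le\log N(\eps)+s\eps^2/2$. Since $\varphi$ is non-increasing, optimizing over $s$ yields
\[
\log N(\eps)\ge\frac12\int_0^\infty(\varphi(s)-\eps^2)_+\,ds=\int_\eps^\infty t\,\operatorname{Leb}\{s>0:\varphi(s)\ge t^2\}\,dt.
\]
By \eqref{eq_Phi}, $\varphi(s)\ge\min(t^2,D(t)/s)$ for every $t$. The Lebesgue measure in the last integral is therefore at least $D(t)/t^2$. This proves \eqref{eq_entropy}.

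For \eqref{eq_width} we use a standard envelope argument. For fixed $W$ and $s\ge0$, put
\[
F(s)=\max_{z\in G\theta}\Big\{\langle W,z-\theta\rangle-\frac s2\|z-\theta\|^2\Big\}.
\]
For $s>0$, a maximizer $\hat\theta_s$ is a maximum likelihood estimator at noise level $1/s$. The function $F$ is convex and Lipschitz, it has the subgradient $-\frac12\|\hat\theta_s-\theta\|^2$ at $s$, and $0\le F(s)\le\|W\|^2/(2s)$. Hence
\[
\E\max_{g\in G}\langle W,g\theta\rangle=\E F(0)=\frac12\int_0^\infty\E\|\hat\theta_s-\theta\|^2\,ds.
\]
A point of $G\theta$ nearest to $X$ is a subgradient at $X$ of the support function of $G\theta$, so it is almost surely unique. The risk of the maximum likelihood estimator is thus constant on the orbit. By Theorem \ref{thm_main}, the last integrand lies between $\Phi_{1/s}(\theta)$ and $Ck\Phi_{1/s}(\theta)$. Finally, \eqref{eq_resolvent} gives
\[
\int_0^\infty\Phi_{1/s}(\theta)\,ds=\int_0^\infty\langle\theta,\Delta(s^2+\Delta)^{-1}\theta\rangle\,ds=\frac\pi2\langle\theta,\Delta^{1/2}\theta\rangle.\qedhere
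\]
\end{proof}

\appendix
\section{Additional proofs}\label{sec_appendix}
Let $L^{(ij)}=e_ie_j^T-e_je_i^T\in\mathfrak{so}(p)$. We will use that
\begin{equation}\label{eq_casimir}
\sum_{i<j}(L^{(ij)})^TL^{(ij)}=(p-1)I_p.
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor_sync}]
Let $n$ be the number of vertices. The group $SO(p)^n$ acts on families of matrices indexed by the edges through $v_{ij}\mapsto U_iv_{ij}U_j^T$, and $\theta_{ij}=\sqrt{w_{ij}}I_p$. The degree is at most $2$, and $(\xi\theta)_{ij}=\sqrt{w_{ij}}(\xi_i-\xi_j)$ for $\xi=(\xi_1,\dots,\xi_n)$. As the graph is connected, $\xi\theta=0$ if and only if all $\xi_i$ are equal. Hence $v\in\V_0$ if and only if every $v_{ij}$ commutes with $\mathfrak{so}(p)$, and then $(\xi v)_{ij}=(\xi_i-\xi_j)v_{ij}$.

Let $\phi_1,\dots,\phi_{n-1}$ be functions on the vertices that are orthonormal for the form $\sum_{ij}w_{ij}(\phi(i)-\phi(j))^2$. The variational formula for the effective resistance gives $\sum_l(\phi_l(i)-\phi_l(j))^2=r_{ij}$. The elements $(2^{-1/2}\phi_l(i)L^{(\alpha\beta)})_{i\le n}$ of $\g$, with $l<n$ and $\alpha<\beta$, are mapped to an orthonormal basis of $\g\theta$. By \eqref{eq_casimir},
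\[
\CR(v)=\frac{p-1}{2}\sum_{ij}r_{ij}\|v_{ij}\|^2.
\]
So $\Delta$ is a scalar on each edge, and \eqref{eq_resolvent} becomes
\[
\Phi_\sigma(\theta)=p\sum_{ij}w_{ij}\frac{\sigma^2(p-1)r_{ij}}{2+\sigma^2(p-1)r_{ij}}.
\]
The claim follows from Theorem \ref{thm_main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_tensor}]
Let $M_l$ be the $l$-th unfolding of $\theta$, and choose the bases so that each $M_lM_l^T$ is diagonal. In the $l$-th factor, the matrices $L^{(ij)}M_l$ are pairwise orthogonal with squared norms $s_{li}^2+s_{lj}^2$. Lemma \ref{lem_simple} with $L=p_l-1$ gives
\[
\Phi_\sigma(\theta)\ge\frac14\sum_{i\ne j}\min\Big(\sigma^2,\frac{s_{li}^2}{p_l-1}\Big)\ge\frac18\sum_i\min(s_{li}^2,\sigma^2p_l).
\]
Averaging over $l$ proves the lower bound.

For the upper bound, let $I_l=\{i:s_{li}^2>\sigma^2p_l\}$. Consider the subspace of those $\xi=(\xi_1,\dots,\xi_k)$ with $\xi_le_i=0$ for all $l$ and all $i\in I_l$. Its codimension is at most $\sum_lp_l\#I_l$, and on it
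\[
\|\xi\theta\|^2\le k\sum_l\|\xi_lM_l\|^2\le k|\xi|^2\sum_l\sum_{i\notin I_l}s_{li}^2.
\]
Now apply \eqref{eq_gelfand}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_joint}]
Here $\theta=(\Lambda_1,\dots,\Lambda_q)$ has degree at most $2$. The vectors $L^{(ij)}\theta=([L^{(ij)},\Lambda_l])_{l\le q}$ are pairwise orthogonal with squared norms $2\|\lambda_i-\lambda_j\|^2$. By \eqref{eq_casimir}, Lemma \ref{lem_simple} applies with $L=4p$. Writing $Q(z)=\sum_i\min(\|\lambda_i-z\|^2,\sigma^2p)$, we get
\[
\Phi_\sigma(\theta)\ge\frac1{8p}\sum_jQ(\lambda_j)\ge\frac18\min_zQ(z).
\]
Conversely, fix $z$ and let $I=\{i:\|\lambda_i-z\|^2>\sigma^2p\}$. The conditions $\xi e_i=0$, $i\in I$, define a subspace of codimension at most $p\,\#I$, on which
\[
\|\xi\theta\|^2=\sum_l\|[\xi,\Lambda_l-z_lI_p]\|^2\le4|\xi|^2\sum_{i\notin I}\|\lambda_i-z\|^2.
\]
By \eqref{eq_gelfand}, $\Phi_\sigma(\theta)\le R^*_\sigma(\theta)\le CQ(z)$.
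\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_unknown}]
By Theorem \ref{thm_main}, the minimax risk is at least $\bar\Phi$. Let $\eps>0$ satisfy $\eps^2\le\sigma^2\log M$, where $M=M(\eps)\ge2$. Take $M$ points as in the definition of $M(\eps)$, move each along its orbit into the ball of radius $\eps$ about the common point, and multiply them by $1/4$. This gives $M$ points of $\Theta$ with pairwise distances in $(\eps/16,\eps/2]$. Their Kullback-Leibler divergences are at most $K=(\log M)/8$. Birg\'e's form of Fano's lemma \cite[Corollary 2.18]{Massart} says that every decision rule is correct with probability at most $\max(2e/(2e+1),K/\log M)$ at one of these points. The minimax risk is therefore at least $c\eps^2$, which proves the lower bound.

Since $\Theta$ is star-shaped, $M(\cdot)$ is non-increasing. Hence $\sigma^2\log M(\eps)\le\eps_*^2$ for all $\eps>\eps_*$. By Proposition \ref{prop_doubling}(i), applied to the minimizer in \eqref{eq_Phi}, every orbit in $\Theta$ is $(\eps_1,d_1)$-doubling with $\eps_1=C(k\bar\Phi)^{1/2}$ and $d_1=Ck\bar\Phi/\sigma^2$.

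Let $\eps\ge2(\eps_*+\eps_1)$ be positive, and let $A$ be a ball of radius $\eps$ in $\Theta$. A maximal family $(x_i)$ in $A$ with pairwise orbit distances above $\eps/4$ has at most $M(\eps)$ members. Every point of $A$ lies within $\eps/4$ of one of the sets $\{z\in Gx_i:\|z-x_i\|\le4\eps\}$. Each of these sets is covered by at most $e^{4d_1}$ balls of radius $\eps/4$ with centres in $Gx_i$. So $\Theta$ is $(2\eps_*+2\eps_1,\,\eps_*^2/\sigma^2+4d_1)$-doubling. The test that chooses the point nearer to $X$ satisfies Assumption \ref{ass_test} with $a=1/32$, and Proposition \ref{prop_tests} gives the upper bound.
\end{proof}

\end{document}
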